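# A Multilevel Path-Following Algorithm with the Optimal Variance Constant for $g$-Pseudomonotone Stochastic Mixed Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study $g$-pseudomonotone stochastic mixed variational inequalities in $\mathbb R^n$ that have a solution. The sample mappings are Lipschitz with an unknown square-integrable modulus, and one sample may be evaluated at several points. In this setting, He and Long reduce the mean squared natural residual to $\tau$ with $\widetilde O(n\tau^{-2})$ oracle calls. We show that, for each such problem and each $\delta>0$, a multilevel path-following algorithm with a small enough tolerance parameter needs at most $(\sigma_*^2+\delta)\tau^{-1}$ calls for all small $\tau$. Here $\sigma_*^2$ is the oracle variance at the solution nearest to the initial point. The coefficient of $\sigma_*^2$ cannot be lowered on this class. We also prove a nonasymptotic bound when the initial distance has a known upper bound, and we remove $\delta$ under a local Hölder error bound. The threshold for $\tau$ depends on the dimension and the problem, and only oracle calls are counted.

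**Key words:** *stochastic mixed variational inequality, $g$-pseudomonotone, oracle complexity, multilevel Monte Carlo, path following*

**Mathematics Subject Classification:** *65K15, 90C33, 90C15*

## 1 Introduction

Consider a proper, lower semicontinuous and convex function $g:\mathbb R^n\to(-\infty,+\infty]$ and a mean mapping $F(x):=\mathbb E[f(x,\xi)]$. The stochastic mixed variational inequality (SMVI) asks for $x\in\operatorname{dom}g$ with
$$\langle F(x),y-x\rangle+g(y)-g(x)\ge0,\quad\forall y\in\operatorname{dom}g.\tag{1.1}$$
It covers stochastic variational inequalities (SVI), where $g$ is an indicator function, as well as composite optimization and Nash games. We write $X^*$ for its solution set and measure accuracy by the natural residual
$$H(x):=\|x-\operatorname{prox}_g[x-F(x)]\|.$$
An oracle call is one evaluation $f(x,\xi)$. As in stochastic line search, a sample $\xi$ may be used at several points. We ask how many calls are needed to obtain $\mathbb E[H(x)^2]\le\tau$.

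For the pseudomonotone SVI, Iusem et al. [14, 15] proved bounds of order $\widetilde O(\tau^{-2})$, first with a known Lipschitz constant and then with a line search. He and Long [12] treated the $g$-pseudomonotone SMVI with an unknown Lipschitz constant. They obtained the complexity $O(n\tau^{-2}\ln^{1+b}(1/\tau))$ for $b>0$, up to a line search factor. The recent bounds of Xiao et al. [22] for pseudomonotone mappings, and of Alacaoglu and Kim [2] under a weak Minty condition, still have order $\tau^{-2}$.

More is known for monotone mappings. Chen and Luo [4] reached $\widetilde O(\tau^{-1})$ without constraints, and Alacaoglu [1] and Ji et al. [16] did so with constraints. These bounds are dimension-free and do not reuse samples. They contain powers of $\ln(1/\tau)$, and their proofs use regularized subproblems that are strongly monotone. Sharp leading constants are known for averaged or variance-reduced methods under strong convexity or related regularity at the solution; see [5, 9, 18, 20].

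If a solution $x^*$ were known, estimating $F(x^*)$ by an average of $N$ samples would give the mean squared error $\sigma(x^*)^2/N$, where
$$\sigma(x)^2:=\mathbb E\|f(x,\xi)-F(x)\|^2.$$
Our aim is to solve (1.1) at asymptotically the same cost.

**Contributions.** We work under (A0)–(A2) of Section 2. These are the assumptions of [12], with second moments only. Let $L$ be the root mean square Lipschitz modulus and let $\eta\in(0,1/2)$.

(a) Given a bound $D$ on the distance from the initial point to a solution $x^*$, and $N\ge N_0(n,\eta)$, Algorithm 1 makes at most $(1+\eta)N$ calls and achieves
$$\sqrt{\mathbb E[H^2]}\le\frac{(1+7\eta)\sigma(x^*)+C_1(n,\eta)\,LD\ln^{3/2}(2L)}{\sqrt N}.$$
It uses neither $L$ nor $\sigma$ (Theorem 4.1).

(b) Algorithm 2 does not need $D$ either. For any $\delta>0$ and small enough $\eta$, it needs at most $(\sigma_*^2+\delta)/\tau$ calls for all small $\tau$ (Theorem 4.3). Thus the exponent of $\tau^{-1}$ in [12] drops from 2 to 1, and the logarithms, the dimension and the initial distance leave the leading term. To our knowledge this constant is new even for the monotone SMVI.

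(c) Under a local Hölder error bound, one problem-independent choice of parameters gives the constant $\sigma_*^2$ exactly (Theorem 4.4). No method has a smaller coefficient on the whole class (Theorem 4.5).

These results concern oracle complexity. Our constants $N_0$ and $C_1$ grow at least exponentially with $n$. The algorithms also compute centroids and many more proximal points than the method of [12], and we make no claim of practical efficiency.

The method spends almost all samples at one point and estimates differences of $F$ cheaply. The resulting model equals $F$ plus a nearly constant unknown vector. Such a shift destroys pseudomonotonicity, so the main task is to solve a regularized form of the model anyway. We do this by following solutions of ball-constrained problems, visiting only $O(\rho^{-9/5})$ cells of each size $\rho$. Since $9/5<2$, a multilevel estimator can supply all these values at a cost linear in the sample size.

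Several ingredients are borrowed. A large anchor batch with cheap differences appears in [9], the multilevel estimator is Heinrich's [13], and the normal map is Robinson's [21]. Centroid cuts are due to Levin [17] and Newman [19], and ball subproblems were used for convex minimization in [3]. The new part is the recursive tracking procedure and its analysis.

Section 2 collects the assumptions and tools. Section 3 presents the algorithm and analyses the tracking procedure. Section 4 proves the rates and the lower bound, and Section 5 concludes.

## 2 Preliminaries

We write $B(z,R)$ for a closed Euclidean ball, $|X|_2:=(\mathbb E X^2)^{1/2}$ and $Q:=[-16,16]^n$. The letter $C$ denotes positive constants that depend only on $n$ and $\eta$. The mapping $f$ is jointly measurable, and all samples are i.i.d.

**Assumption 2.1 (A0).** There is a measurable $\mathcal L\ge1$ with $L:=|\mathcal L(\xi)|_2<\infty$ and
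$$\|f(x,\xi)-f(y,\xi)\|\le\mathcal L(\xi)\|x-y\|,\quad\forall x,y\in\mathbb R^n.$$
Moreover, $\mathbb E\|f(x,\xi)\|^2<\infty$ for some $x$.

**Assumption 2.2 (A1).** $X^*\neq\emptyset$.

**Assumption 2.3 (A2).** $F$ is $g$-pseudomonotone: for $x,y\in\operatorname{dom}g$,
$$\langle F(x),y-x\rangle+g(y)-g(x)\ge0\ \Longrightarrow\ \langle F(y),y-x\rangle+g(y)-g(x)\ge0.$$

By (A0), $F$ and $\sigma$ are $L$-Lipschitz and $H$ is $3L$-Lipschitz. The zeros of $H$ form $X^*$, which is closed and, by (A2) and Minty's lemma, convex.

Let $v\in F(x)+\partial g(x)$ and $v'\in F(x')+\partial g(x')$. Since $x=\operatorname{prox}_g[x+v-F(x)]$, we have $H(x)\le\|v\|$. The subgradient inequalities at $x$ and $x'$, together with (A2), give
$$\langle v,x'-x\rangle\ge0\ \Longrightarrow\ \langle v',x'-x\rangle\ge0.\tag{2.1}$$

**Lemma 2.1** ([11, 17, 19]). *Let $S_0\subset\mathbb R^n$ be a convex body. Let $c_k$ be the centroid of $S_k$ and $S_{k+1}:=\{x\in S_k:\langle w_k,x-c_k\rangle\le0\}$, where $\|w_k\|=1$. If $0<\epsilon<1$ and $(2/3)^T<\epsilon^n$, then for every $x\in S_0$ there is $k<T$ with $\langle w_k,c_k-x\rangle\le\epsilon\operatorname{diam}S_0$.*

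*Proof.* Otherwise $x+\epsilon(S_0-x)\subset S_T$. This contradicts Grünbaum's inequality $\operatorname{vol}S_{k+1}\le(1-1/e)\operatorname{vol}S_k$. □

**Lemma 2.2** (Nemirovski's inequality; see [6]). *For independent centered random vectors $X_i\in\mathbb R^d$,
$$\mathbb E\Big\|\sum_iX_i\Big\|_\infty^2\le c\ln(2d)\sum_i\mathbb E\|X_i\|_\infty^2,$$
where $c$ is an absolute constant.*

We next define the multilevel estimator. Let $\phi(\cdot,\xi):Q\to\mathbb R^n$ vanish at $0$ and have a Lipschitz modulus with second moment at most $\Lambda^2$. Put $\Phi:=\mathbb E\phi(\cdot,\xi)$. Let $\Pi_i$ be piecewise multilinear interpolation on the grid $2^{-i}\mathbb Z^n\cap Q$, with $\Pi_{-1}:=0$.

Given an integer $m\ge1$, let $I$ be the least integer with $2^{1.9I}\ge m$. Let $\bar\phi_i$ be the average of $\phi$ over $m_i:=\lceil m2^{-1.9i}\rceil$ fresh samples. The *estimator of size $m$* is
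$$G:=\sum_{i=0}^I(\Pi_i-\Pi_{i-1})\bar\phi_i.$$
Values at grid nodes are computed only when needed and are then stored.

**Lemma 2.3.** (i) *We have $G(0)=0$. There is a random variable $\Delta$ with $\mathbb E\Delta^2\le C\Lambda^2/m$ such that*
$$\|(G-\Phi)(x)-(G-\Phi)(y)\|\le\Delta\big(\|x-y\|^{1/25}+m^{-1/50}\big),\quad\forall x,y\in Q.$$

(ii) *Suppose that, for every $\rho\in(0,1]$, a subset of $Q$ is covered by $C\rho^{-9/5}$ balls of radius $2\rho$. Then evaluating $G$ on this subset takes at most $Cm$ evaluations of $\phi$.*

*Proof.* (i) The origin is a node of every grid, so $G(0)=0$. Put $e_i:=(\Pi_i-\Pi_{i-1})(\bar\phi_i-\Phi)$. Then
$$G-\Phi=\sum_{i=0}^Ie_i+(\Pi_I\Phi-\Phi).$$
If $\psi$ is $\lambda$-Lipschitz and $\psi(0)=0$, then $\|(\Pi_i-\Pi_{i-1})\psi\|_\infty\le C\lambda2^{-i}$. The function $e_i$ is multilinear on the cells of grid $i$, so its supremum is attained at one of at most $C2^{ni}$ nodes. Lemma 2.2 gives
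$$\mathbb E\|e_i\|_\infty^2\le C(i+1)\Lambda^24^{-i}/m_i\le C(i+1)2^{-i/10}\Lambda^2/m.$$
The Lipschitz constant of $e_i$ is at most $C2^i\|e_i\|_\infty$. Hence
$$\|e_i(x)-e_i(y)\|\le C\|e_i\|_\infty(2^i\|x-y\|)^{1/25}.$$
Also $\|\Pi_I\Phi-\Phi\|_\infty\le C\Lambda2^{-I}\le C\Lambda m^{-1/2-1/50}$. So we may take
$$\Delta:=C\Lambda m^{-1/2}+C\sum_{i=0}^I2^{i/25}\|e_i\|_\infty.$$
The moment bound follows from Minkowski's inequality, since $1/25<1/20$.

(ii) Taking $\rho=2^{-i}$ shows that $\bar\phi_i$ is needed at no more than $C2^{1.8i}$ nodes. Since $m_i\le5m2^{-1.9i}$ for $i\le I$, the cost is at most $Cm\sum_i2^{-i/10}$. □

## 3 Algorithm and Convergence Analysis

### 3.1 Algorithm

We first describe a deterministic procedure, Track$(G,\varphi,\ell)$. Its inputs are a mapping $G:Q\to\mathbb R^n$, a proper lower semicontinuous convex function $\varphi$, and a large number $\ell$. It looks for $y\in Q$ and $u\in\partial\varphi(y)$ with
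$$\|G(y)+u+y\|\le2\eta.\tag{3.1}$$

Fix a large integer $j_0=j_0(n,\eta)$. For $j\ge j_0$, set
$$t_j:=2^{-j},\qquad R_{j_0}:=4,\qquad R_{j+1}:=t_j^8R_j,\qquad h_j:=t_j^{10}R_j.$$
We choose $j_0$ so that $t_{j_0}\le\eta^2/2^{20}$ and $2^j\ge60nj\,2^{35n+12}$ for all $j\ge j_0$. Let $J$ be the least $j>j_0$ with $R_j\le\ell^{-4}$.

Since $\log_2R_j=-4j^2+O(j)$, we have $t_J^{-1}=\ell^{o(1)}$ as $\ell\to\infty$. Hence there are $c_0>0$ and $\ell_0$, depending only on $n$ and $\eta$, such that for $\ell\ge\ell_0$ and $j_0\le j\le J$,
$$\ell^{-1}\le t_j^{32},\qquad c_0\big((3R_j)^{1/25}+\ell^{-1/25}\big)\le\tfrac12t_j^{32}.\tag{3.2}$$
We always assume $\ell\ge\ell_0$.

Let $\Sigma\subset B(0,1)$ be a finite $\frac12t_{j_0}^{32}$-net of that ball. Let $\Sigma_j$ be a $\frac12t_{j+1}^{32}$-net of $B(0,t_j^{32})$ with at most $2^{35n}$ points. These nets contain our guesses for the local error of $G$.

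Put $\alpha:=\ell^{-3}/2$, $P:=\operatorname{prox}_{\alpha\varphi}$ and
$$\widehat V(x):=G(Px)+\frac{x-Px}{\alpha},\qquad \nu_s(x):=\frac{\widehat V(x)-s}{\|\widehat V(x)-s\|},$$
$$\operatorname{gap}_s(x;z,R):=R-\langle\nu_s(x),z-x\rangle.$$
If $\widehat V(x)=s$, then $\nu_s(x)$ is a fixed unit vector. To *visit* $x$ means to compute $\widehat V(x)$.

---

**Procedure Track$(G,\varphi,\ell)$**

**Stopping rule.** Whenever a point $x$ is visited, the whole procedure fails if $Px\notin Q$. Otherwise, if $\|\widehat V(x)+Px\|\le2\eta$, the whole procedure stops and returns $y:=Px$.

**Outer loop.** For each $s^0\in\Sigma$, visit $a:=-s^0$ and set $\mu:=\eta/8$ and $z^0:=a+\mu\nu_{s^0}(a)$. While $\mu\le3$, increase $\mu$ by $h_{j_0}$ and replace $a$ by $\operatorname{Move}_{j_0}(a,z^0,\mu,s^0)$. If this call fails, pass to the next $s^0$. When $\Sigma$ is exhausted, fail.

A visited point $x$ is called *active* if $\|\widehat V(x)-s^0\|\ge\mu$, for the current $s^0$ and $\mu$.

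**Subroutine $\operatorname{Move}_j(a,z,R,s)$**, where $R_{j+1}<R\le R_j$.

**Step 1.** Put $\bar\nu:=\nu_s(a)$. If $\|a+R\bar\nu-z\|>2h_j$, fail. Otherwise, if $j=J$, visit and return $z-R\bar\nu$.

**Step 2.** Put $r:=R_{j+1}$, $w:=z-(R-r)\bar\nu$ and $S_0:=B(z,R-r)\cap B(w,3t_j^5R_j)$. For $k=0,\dots,60nj-1$, let $c_k$ be the centroid of $S_k$ and perform the following *walk*.

- Start from $y:=a$ and $\zeta:=a+r\bar\nu$. Move $\zeta$ along a first segment to $w$, and then along a second segment to $c_k$. Divide each segment into the fewest equal steps of length at most $h_{j+1}$.
- At each new position $\zeta$, call $\operatorname{Move}_{j+1}(y,\zeta,r,s')$ for every $s'\in s+\Sigma_j$. Replace $y$ by a returned point $y'$ that is active and satisfies $\operatorname{gap}_s(y';\zeta,r)\le\frac12t_j^{22}r$. If there is none, the present call fails.
- End the walk at the first position of the second segment, including $w$, at which $\langle\nu_s(y),c_k-\zeta\rangle\ge0$. This happens at $\zeta=c_k$ at the latest.

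Set $y_k:=y$ and $S_{k+1}:=\{x\in S_k:\langle\nu_s(y_k),x-c_k\rangle\le0\}$.

**Step 3.** Return a point $y_k$ with the smallest value of $\operatorname{gap}_s(y_k;z,R)$.

---

Any output of Track satisfies (3.1) with $u=(x-Px)/\alpha$. All ties are resolved in a fixed order, so the outputs below are measurable functions of the samples. The main algorithm applies Track at increasing error scales. Its constant $c_1=c_1(n,\eta)>0$ is fixed in the proof of Theorem 4.1.

---

**Algorithm 1** (Multilevel path-following algorithm)

**Initialization:** Choose $x^0\in\mathbb R^n$, $D>0$, $\eta\in(0,1/2)$ and $N\in\mathbb N$. Put $\lambda:=D/\eta$.

**Step 1.** Compute the average $\bar f$ of $f(x^0,\xi)$ over $N$ samples.

**Step 2.** For $k=1,\dots,\lceil N^{1/3}\rceil$, put $\epsilon_k:=2^kD/\sqrt N$, $M_k:=\lceil c_1N/k^2\rceil$ and
$$\phi_k(x,\xi):=\frac{f(x^0+\lambda x,\xi)-f(x^0,\xi)}{\epsilon_k},\qquad\varphi_k(x):=\frac{\lambda^{-1}g(x^0+\lambda x)+\langle\bar f,x\rangle}{\epsilon_k}.$$
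Let $G_k$ be the estimator of size $M_k$ for $\phi_k$, built from fresh samples. If Track$(G_k,\varphi_k,\sqrt{M_k})$ returns $y$, stop and output $\hat x:=x^0+\lambda y$.

**Step 3.** If every round fails, output $\hat x:=x^0$.

---

**Remark 3.1.** A call of Move approximately solves a variational inequality on $B(z,R)$, starting from an approximate solution for a nearby ball. It cannot simply query the centroids, because the mapping may be so small there that its direction is hidden by the error. The walks keep to points where the direction is reliable, and they still yield valid cuts.

The first result needs no assumption on $G$.

**Proposition 3.2.** *A call $\operatorname{Move}_j(a,z,R,s)$ visits only points of $B(z,2R_j)$, and any point it returns lies in $B(z,R)$. For every $\rho\in(0,1]$, the points at which Track evaluates $G$ are covered by $C\rho^{-9/5}$ balls of radius $2\rho$.*

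*Proof.* We use downward induction on $j$; the case $j=J$ is clear. Once Step 1 is passed, the first segment of each walk has length at most $2h_j$, and the second lies in $S_0$. Every position therefore satisfies $B(\zeta,2r)\subset B(z,2R_j)$. At the end of a walk, $y_k\in B(\zeta,r)\subset B(z,R)$. This proves the first assertion.

Since $h_{j+1}=2^{-10}t_j^{18}R_j$, a walk has at most $2^{12}t_j^{-13}$ steps. A call at level $j$ thus makes at most
$$60nj\,2^{35n+12}t_j^{-13}\le t_j^{-14}=(R_j/R_{j+1})^{7/4}$$
calls at level $j+1$. There are at most $C$ calls at level $j_0$, and hence at most $CR_j^{-7/4}$ at level $j$. Apart from the points $-s^0$, each visit is made by a call at level $J$, and each such call makes at most one visit.

Let $j$ be the least index with $R_j\le\rho$. If $j\le J$, use the balls $B(z,2R_j)$ of the calls at level $j$. If $j>J$, use one ball for each visited point. In both cases $CR_j^{-7/4}$ balls of radius $2\rho$ cover all visited points. Moreover,
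$$R_j=t_{j-1}^8R_{j-1}\ge C^{-1}R_{j-1}^{36/35}\ge C^{-1}\rho^{36/35},$$
so this number is at most $C\rho^{-9/5}$. The images of the visited points under the nonexpansive map $P$ satisfy the same bound. □

### 3.2 Convergence of the tracking procedure

Throughout this subsection we impose the following condition on the inputs.

**Condition (T).** There is an $\ell$-Lipschitz, $\varphi$-pseudomonotone mapping $A:\mathbb R^n\to\mathbb R^n$ with $0\in A(x^\circ)+\partial\varphi(x^\circ)$ for some $\|x^\circ\|\le\eta$. Moreover, $G(0)=0$, $\|A(0)\|\le1$, and $\varepsilon:=G-A$ satisfies
$$\|\varepsilon(x)-\varepsilon(y)\|\le c_0\big(\|x-y\|^{1/25}+\ell^{-1/25}\big),\quad\forall x,y\in Q.$$

The exact normal map is
$$V(x):=A(Px)+(x-Px)/\alpha\in(A+\partial\varphi)(Px).$$
It is $3\ell^3$-Lipschitz, and $\widehat V(x)-V(x)=\varepsilon(Px)$. It vanishes at $p^\circ:=x^\circ-\alpha A(x^\circ)$, where $Pp^\circ=x^\circ$ and $\|p^\circ\|\le1$.

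When $V(x)\ne0$, put $\nu(x):=V(x)/\|V(x)\|$, and define $\operatorname{gap}(x;z,R)$ with $\nu$ in place of $\nu_s$. Expanding the square shows that, for any unit vector $\nu$,
$$\|x+R\nu-z\|^2\le2R\,(R-\langle\nu,z-x\rangle),\quad\forall x\in B(z,R).\tag{3.3}$$

**Lemma 3.3** (approximate pseudomonotonicity). *Let $x,x'\in\mathbb R^n$ and $\rho:=\|x-x'\|$. Then*
$$\langle V(x),x'-x\rangle\ge\frac\rho\ell\|V(x)\|\ \Longrightarrow\ \langle V(x'),x'-x\rangle\ge-\frac\rho\ell\|V(x')\|.\tag{3.4}$$
*If $V(x),V(x')\neq0$ and $r>0$, then $\zeta:=x+r\nu(x)$ and $\zeta':=x'+r\nu(x')$ satisfy*
$$\frac r2\|\nu(x)-\nu(x')\|^2\le\max\{\langle\nu(x),\zeta-\zeta'\rangle,\langle\nu(x'),\zeta'-\zeta\rangle\}+\frac\rho\ell.\tag{3.5}$$

*Proof.* Put $v:=V(x)$ and $v':=V(x')$, and suppose that (3.4) fails. Then $\rho>0$. The map $x\mapsto x-Px$ is monotone and $A\circ P$ is $\ell$-Lipschitz, so
$$\frac\rho\ell(\|v\|+\|v'\|)\le\langle v-v',x'-x\rangle\le\ell\rho^2.$$
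Thus $\|v-v'\|\le\ell^2\rho$. From $x-Px=\alpha(V(x)-A(Px))$ we obtain
$$\|(x'-x)-(Px'-Px)\|\le\alpha(\ell^2+\ell)\rho\le\rho/\ell.$$
It follows that $\langle v,Px'-Px\rangle\ge0$ and $\langle v',Px'-Px\rangle<0$. This contradicts (2.1) for the pair $(A,\varphi)$.

By (3.4), one of $\langle\nu(x),x-x'\rangle$ and $\langle\nu(x'),x'-x\rangle$ is at least $-\rho/\ell$. Now (3.5) follows from
$$\langle\nu(x),\zeta-\zeta'\rangle=\langle\nu(x),x-x'\rangle+\tfrac r2\|\nu(x)-\nu(x')\|^2$$
and the symmetric identity. □

We will prove by contradiction that Track returns a point. **Until the end of this section, suppose that it does not.**

By Proposition 3.2, every visited point $x$ lies in $B(z^0,8)\subset B(0,10)$. For $x\in B(0,10)$ we have $\|Px\|\le\|x^\circ\|+\|x-p^\circ\|\le12$. Hence the procedure never fails through $Px\notin Q$, and it runs through all of $\Sigma$.

If a visited $x$ had $\|\widehat V(x)+x\|\le\eta$, then
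$$\|x-Px\|=\alpha\|\widehat V(x)-G(Px)\|\le\alpha(14+12\ell)\le\eta,$$
and the procedure would return $Px$. Therefore
$$\|\widehat V(x)+x\|>\eta\quad\text{for every visited }x.\tag{3.6}$$

Consider from now on the pass of the outer loop in which $\|s^0-\varepsilon(0)\|\le\frac12t_{j_0}^{32}$. Such an $s^0\in\Sigma$ exists because $\|\varepsilon(0)\|\le1$. By (3.2),
$$\|\varepsilon(Px)-s^0\|\le t_{j_0}^{32},\quad\forall x\in B(z^0,8).\tag{3.7}$$
In particular, an active point satisfies
$$\|V(x)\|\ge\mu-t_{j_0}^{32}\ge\eta/16.$$

For the current $\mu\in[\eta/8,4]$ and $V(x)\neq0$, define
$$d(x):=\|x+\mu\nu(x)-z^0\|.$$
We have the identity
$$\widehat V(x)+x=(\|V(x)\|-\mu)\nu(x)+(x+\mu\nu(x)-z^0)+(z^0+s^0)+(\varepsilon(Px)-s^0).$$
Since $\|z^0+s^0\|=\eta/8$, (3.6) and (3.7) show that $|\,\|V(x)\|-\mu\,|\ge\eta/2$ for every visited $x$ with $d(x)\le\eta/8$. Hence, for visited $x$ with $V(x)\neq 0$,
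$$d(x)\le\eta/8\ \text{ and }\ \|V(x)\|>\mu-\eta/2\ \Longrightarrow\ \|V(x)\|\ge\mu+\eta/2\ \text{ and $x$ is active}.\tag{3.8}$$

A call $\operatorname{Move}_j(a,z,R,s)$ made in this pass is called *regular* if:

- (R1) $\|\varepsilon(Px)-s\|\le t_j^{32}$ for all $x\in B(z,2R_j)$;
- (R2) $a$ is active and $\|a+R\nu(a)-z\|\le\frac32h_j$;
- (R3) $d(a)\le\eta/8-\sqrt{t_j}$.

**Lemma 3.4** (accuracy of a regular call). *A regular call returns an active point $b\in B(z,R)$ with $\operatorname{gap}(b;z,R)\le t_j^{22}R_j$.*

*Proof.* Write $t:=t_j$ and $h:=h_j$. Normalizing two vectors $v,v'$ changes their distance to at most $2\|v-v'\|/\|v\|$. So (R1) and $\eta/16\ge2t$ give
$$\|\nu_s(x)-\nu(x)\|\le t^{31}\quad\text{for every active }x\in B(z,2R_j).\tag{3.9}$$
By (R2), this applies to $a$, and the test in Step 1 is passed. We now use downward induction on $j$.

Let $j=J$. The point $b=z-R\bar\nu$ satisfies $\|b-a\|\le2h$, so
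$$\|V(b)-V(a)\|\le6\ell^3h\le6t^{10}/\ell\le t^{32}.$$
Hence $V(b)\ne0$, $\|\nu(b)-\nu(a)\|\le t^{31}$ and $\|V(b)\|>\mu-\eta/2$. By (R3), $d(b)\le\eta/8$. So $b$ is active by (3.8), and
$$\operatorname{gap}(b;z,R)\le R\|\nu(b)-\bar\nu\|\le2t^{31}R.$$

Now let $j<J$, so that $r=t^8R_j$ and $h=t^2r$. By (3.2), $4R_j/\ell\le h/2$. The rest of the proof has three parts.

*(i) No walk fails.* At every position reached by a walk, including the first, the point $y$ is active, lies in $B(\zeta,r)$ and has $\operatorname{gap}_s(y;\zeta,r)\le\frac12t^{22}r$. By (3.3) and (3.9),
$$\|y+r\nu(y)-\zeta\|\le2t^{11}r\le\tfrac12h_{j+1}.\tag{3.10}$$
Suppose that the walk continues from this position. We claim that $\|\nu(y)-\nu(a)\|\le4t$.

Put $\zeta_y:=y+r\nu(y)$ and $\zeta_a:=a+r\nu(a)$. Then $\|\zeta_y-\zeta\|\le h$ and $\|\zeta_a-w\|\le3h$. Thus $\zeta_y-\zeta_a$ differs from $\zeta-w$ by at most $4h$.

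On the first segment, $\|\zeta-w\|\le2h$. On the second segment, the walk continues only if $\langle\nu_s(y),c_k-\zeta\rangle<0$, and this implies $\langle\nu_s(y),\zeta-w\rangle\le0$. There we also have $\langle\bar\nu,w-\zeta\rangle\le0$, because $w$ minimizes $\langle\bar\nu,\cdot\rangle$ over $B(z,R-r)$.

Using (3.9), we find in both cases that
$$\max\{\langle\nu(y),\zeta_y-\zeta_a\rangle,\langle\nu(a),\zeta_a-\zeta_y\rangle\}\le6h.$$
Then (3.5) gives $\frac r2\|\nu(y)-\nu(a)\|^2\le7h$, which proves the claim.

We also have $\|y-a\|\le2r+2h+3t^5R_j\le t$. Therefore
$$d(y)\le d(a)+17t\le\eta/8-\sqrt{t_{j+1}}.$$
So the calls at the next position $\zeta^+$ satisfy (R3). They satisfy (R2) by (3.10).

By (R1), some $s'\in s+\Sigma_j$ is within $\frac12t_{j+1}^{32}$ of $\varepsilon(P\zeta^+)$. By (3.2), this $s'$ satisfies (R1) on $B(\zeta^+,2r)$. The corresponding call is regular. By induction and (3.9), it returns an active point $y'$ with
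$$\operatorname{gap}_s(y';\zeta^+,r)\le(t_{j+1}^{22}+t^{31})r\le\tfrac12t^{22}r.$$
Hence the walk can always proceed.

*(ii) A target point in $S_0$.* The map $V$ is continuous, so there is $p\in B(z,R)$ with $\langle V(p),x-p\rangle\ge0$ for all $x\in B(z,R)$ [7, Corollary 2.2.5]. Put $\nu^*:=(z-p)/R$. Either $V(p)=0$, or $\nu^*=\nu(p)$. In both cases,
$$\langle V(p),y-p\rangle\ge\|V(p)\|\,\frac{\|y-p\|^2}{2R},\quad\forall y\in B(z,R).$$
Apply (3.4) if $\|y-p\|\ge2R/\ell$, and the Cauchy–Schwarz inequality otherwise. This gives
$$\langle\nu(y),y-p\rangle\ge-2R/\ell\quad\text{for every active }y\in B(z,R).\tag{3.11}$$

Next we show that $\frac R2\|\nu^*-\nu(a)\|^2\le2h$. If $V(p)\neq0$, this follows from (R2) and (3.5) with radius $R$. If $V(p)=0$, then (3.4) gives $\langle\nu(a),a-p\rangle\ge-h/2$. Together with (R2), this yields $R\langle\nu(a),\nu^*\rangle\ge R-2h$, and the bound follows from $\|\nu^*\|\le1$.

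Consequently, $\zeta^*:=z-(R-r)\nu^*$ satisfies
$$\|\zeta^*-w\|\le2\sqrt{hR}+t^{31}R\le3t^5R_j.$$
Hence $\zeta^*\in S_0$.

*(iii) One walk ends at an accurate point.* Since $(2/3)^{60nj}<t^{31n}$, Lemma 2.1 gives an index $k$ with $\langle\nu_s(y_k),c_k-\zeta^*\rangle\le2t^{31}R_j$. Write $y:=y_k$, and let $\zeta$ be the last position of this walk. By the rule that ends the walk,
$$\langle\nu_s(y),\zeta-\zeta^*\rangle\le2t^{31}R_j.$$
By (3.9) and (3.11), $\langle\nu_s(y),y-p\rangle\ge-4t^{31}R_j$. Since $\zeta^*=(1-r/R)p+(r/R)z$, we have
$$\begin{aligned}\frac rR\operatorname{gap}_s(y;z,R)&=\operatorname{gap}_s(y;\zeta,r)+\langle\nu_s(y),\zeta-\zeta^*\rangle-\Big(1-\frac rR\Big)\langle\nu_s(y),y-p\rangle\\&\le\big(\tfrac12t^{22}+6t^{23}\big)r.\end{aligned}$$
The point $b$ selected in Step 3 is active, and its value of $\operatorname{gap}_s$ is no larger than that of $y$. By (3.9),
$$\operatorname{gap}(b;z,R)\le(\tfrac12t^{22}+6t^{23}+t^{31})R\le t^{22}R_j.\qquad\square$$

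**Theorem 3.5** (convergence of Track). *Under Condition (T), Track$(G,\varphi,\ell)$ returns a point.*

*Proof.* We continue the argument by contradiction, with $t:=t_{j_0}$ and $h:=h_{j_0}$. We claim that, each time the condition $\mu\le3$ is tested,
$$\|V(a)\|\ge\mu+\eta/2\quad\text{and}\quad d(a)\le h/2.\tag{3.12}$$
Initially $a=-s^0$ and $\mu=\eta/8$. By (3.6) and (3.7), $\|V(a)\|\ge\eta-t^{32}$ and $d(a)=\mu\|\nu(a)-\nu_{s^0}(a)\|\le t^{31}$. So (3.12) holds.

Suppose that (3.12) holds and that $\mu$ is increased by $h$. Then $a$ is active and $d(a)\le\frac32h$. In view of (3.7), the next call is regular. By Lemma 3.4 and (3.3), it returns an active point $b$ with $d(b)\le\sqrt2\,t^{11}R_{j_0}\le h/2$. Now (3.8) restores (3.12).

The loop therefore ends with $\mu>3$, and (3.12) gives $\langle\nu(a),z^0-a\rangle\ge3-h/2$. On the other hand, $V(p^\circ)=0$ and (3.4) give
$$\langle\nu(a),z^0-a\rangle\le\|z^0-p^\circ\|+\|a-p^\circ\|/\ell\le2+\eta/8+11/\ell<5/2.$$
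This is a contradiction. □

## 4 Convergence Rate and Oracle Complexity Analysis

We begin with the nonasymptotic estimate.

**Theorem 4.1** (convergence rate). *Assume (A0)–(A2). There are constants $N_0$ and $C_1\ge1$, depending only on $n$ and $\eta$, such that the following holds for $N\ge N_0$. Algorithm 1 always makes at most $(1+\eta)N$ oracle calls. If $x^*\in X^*$ and $\|x^0-x^*\|\le D$, then*
$$|H(\hat x)|_2\le\frac{(1+7\eta)\sigma(x^*)+C_1LD\ln^{3/2}(2L)}{\sqrt N}.\tag{4.1}$$

*Proof.* By Proposition 3.2 and Lemma 2.3 (ii), round $k$ makes at most $CM_k$ calls, with $C$ independent of $c_1$. We have $\sum_kM_k\le2c_1N+\lceil N^{1/3}\rceil$. Choose $c_1$ small and then $N_0$ large, so that all rounds together cost at most $\eta N$ and $\sqrt{M_k}\ge\ell_0$ in every round. This proves the first assertion.

For the second, put
$$Y:=\|\bar f-F(x^0)\|,\qquad A_k(x):=\frac{F(x^0+\lambda x)-\bar f}{\epsilon_k},\qquad x^\circ:=\frac{x^*-x^0}{\lambda}.$$
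Then $|Y|_2=\sigma(x^0)/\sqrt N$ and $\|x^\circ\|\le\eta$. The mapping $A_k$ is $\varphi_k$-pseudomonotone and $(L\lambda/\epsilon_k)$-Lipschitz, and
$$\epsilon_k(A_k+\partial\varphi_k)(x)=(F+\partial g)(x^0+\lambda x).$$
With $\Phi_k:=\mathbb E\phi_k(\cdot,\xi)$, we also have
$$G_k-A_k=(G_k-\Phi_k)+(\bar f-F(x^0))/\epsilon_k.$$

Let $\Delta_k$ be the variable of Lemma 2.3 for round $k$, and set
$$Z_k:=\max\{\epsilon_k\Delta_k/c_0,\ L\lambda/\sqrt{M_k}\}.$$
This variable depends only on the samples of round $k$, and
$$\mathbb EZ_k^2\le Ck^2L^2D^2/N.\tag{4.2}$$
If $\max\{Y,Z_k\}\le\epsilon_k$, then Condition (T) holds in round $k$. By Theorem 3.5, that round returns a point. Thus, if $K$ is the last round executed,
$$K>k\ \Longrightarrow\ \max\{Y,Z_k\}>\epsilon_k.\tag{4.3}$$

Suppose that round $K$ returns $y$, with $u$ as in (3.1), and put $v:=A_K(y)+u$. By (2.1), $\langle v,y-x^\circ\rangle\ge0$. Hence
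$$\|v\|\le\|v+y-x^\circ\|\le3\eta+\|G_K(y)-A_K(y)\|\le3\eta+(Y+CZ_K)/\epsilon_K.$$
Moreover, $H(\hat x)\le\epsilon_K\|v\|$. By (4.3), either $\epsilon_K=2D/\sqrt N$ or $\epsilon_K<2Y+2Z_{K-1}$.

If no round returns a point, then $K^3\ge N$ and $H(\hat x)=H(x^0)\le3LD$. In all cases,
$$H(\hat x)\le(1+6\eta)Y+C\max_{k\le K}Z_k+CLD\sqrt{K^3/N}.\tag{4.4}$$

The event $\{K\ge k\}$ is independent of $Z_k$. So (4.2) gives
$$\mathbb E\max_{k\le K}Z_k^2\le\sum_k\mathbb E[Z_k^2]\,\mathbb P(K\ge k)\le CL^2D^2\,\mathbb E[K^3]/N.$$
Put $W:=2L+\sigma(x^0)/D$. By (4.2), (4.3) and Markov's inequality,
$$\mathbb P(K>k)\le4^{-k}\big(\sigma(x^0)^2/D^2+Ck^2L^2\big)\le C2^{-k}W^2.$$
Hence $\mathbb E[K^3]\le C\ln^3W$, and (4.4) yields
$$\sqrt N\,|H(\hat x)|_2\le(1+6\eta)\sigma(x^0)+CLD\ln^{3/2}W.$$
Finally, $\ln W=\ln(2L)+\ln\big(1+\sigma(x^0)/(2LD)\big)$, and $\ln^{3/2}(1+x)=o(x)$ as $x\to\infty$. After enlarging $C$, the last term above is therefore at most $\eta\sigma(x^0)+CLD\ln^{3/2}(2L)$. Since $\sigma(x^0)\le\sigma(x^*)+LD$, we obtain (4.1). □

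The second term of (4.1) is small when $x^0$ is close to $X^*$. A coarse search with $o(N)$ calls supplies such a point. From now on, $x^*$ is the projection of $x^0$ onto $X^*$, and $\sigma_*:=\sigma(x^*)$.

---

**Algorithm 2** (Path following after a coarse search)

**Initialization:** Choose $x^0$, $\eta\in(0,1/2)$, $N$ and any $D>0$. Put
$$\theta:=N^{-1/(32n)},\qquad q:=\lceil N^{1/4}\rceil,\qquad\Gamma:=(x^0+\theta^2\mathbb Z^n)\cap B(x^0,1/\theta).$$

**Step 1.** For each $x\in\Gamma$, let $\widetilde F(x)$ be the coordinatewise median of $q$ independent averages, each over $q$ samples of $f(x,\xi)$.

**Step 2.** Let $\tilde x$ minimize $\|x-\operatorname{prox}_g[x-\widetilde F(x)]\|+\theta\|x-x^0\|$ over $\Gamma$.

**Step 3.** Run Algorithm 1 with fresh samples and the inputs $(\tilde x,D,\eta,N)$. Denote its output by $\hat x_N$.

---

In the asymptotic statements below, the problem is fixed and implied constants may depend on it.

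**Lemma 4.2** (coarse search). *Assume (A0)–(A2). Steps 1 and 2 make $O(N^{19/32})$ calls. There are numbers $\delta_N\to0$ and events $\Omega_N$, determined by Step 1, with $\mathbb P(\Omega_N^c)=O(N^{-2})$, on which $\|\tilde x-x^*\|\le\delta_N$ and $H(\tilde x)=O(\theta)$ uniformly.*

*Proof.* We have $|\Gamma|\le3^nN^{3/32}$, which gives the cost. On $\Gamma$ we have $\sigma(x)=O(1/\theta)$. By Chebyshev's inequality, a given coordinate of one average has an error above $\theta^2$ with probability $O(\theta^{-6}/q)=o(1)$. This is at most $1/4$ for large $N$.

Let $\Omega_N$ be the event that $\|\widetilde F-F\|\le\sqrt n\,\theta^2$ on $\Gamma$. Hoeffding's inequality then gives $\mathbb P(\Omega_N^c)\le n|\Gamma|e^{-q/8}$. On $\Omega_N$, comparing $\tilde x$ with a grid point nearest to $x^*$ yields
$$H(\tilde x)+\theta\|\tilde x-x^0\|\le\theta\|x^*-x^0\|+O(\theta^2).$$
So $H(\tilde x)=O(\theta)$ and $\|\tilde x-x^0\|\le\|x^*-x^0\|+O(\theta)$. Any sequence with these two properties is bounded. Its cluster points are solutions no farther from $x^0$ than $x^*$, so they equal $x^*$. This gives $\delta_N\to0$. □

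**Theorem 4.3** (oracle complexity). *Assume (A0)–(A2), and run Algorithm 2 with $D:=\eta/C_1$. It makes at most $(1+\eta)N+o(N)$ calls, and*
$$\limsup_{N\to\infty}N\,\mathbb E[H(\hat x_N)^2]\le\big((1+7\eta)\sigma_*+\eta L\ln^{3/2}(2L)\big)^2.\tag{4.5}$$
*In particular, every fixed $\eta$ gives the oracle complexity $O(\tau^{-1})$. Given $\delta>0$, if $\eta$ is small enough in terms of $\delta$, $\sigma_*$ and $L$, then for all sufficiently small $\tau$ a budget of $(\sigma_*^2+\delta)/\tau$ calls suffices for $\mathbb E[H(\hat x_N)^2]\le\tau$.*

*Proof.* The number of calls follows from Theorem 4.1 and Lemma 4.2. For large $N$ we have $\|\tilde x-x^*\|\le D$ on $\Omega_N$. On this event we apply (4.1) conditionally on Step 1.

On every outcome,
$$\|\hat x_N-\tilde x\|\le16\sqrt n\,D/\eta,\tag{4.6}$$
so $H(\hat x_N)=O(1/\theta)$. The event $\Omega_N^c$ therefore contributes $O(\theta^{-2}N^{-2})=o(1/N)$ to the mean squared residual. This proves (4.5). The last assertion holds because $1+\eta$ times the right side of (4.5) tends to $\sigma_*^2$ as $\eta\to0$. □

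Under an error bound, the parameter $\eta$ can be sent to zero along with $1/N$.

**Assumption 4.1 (A3).** There are $\kappa>0$ and $\gamma\in(0,1]$ such that $\operatorname{dist}(x,X^*)\le\kappa H(x)^\gamma$ for all $x$ near $x^*$.

For $\gamma=1$, this is a local proximal error bound of the kind used in [12] for linear convergence.

**Theorem 4.4** (exact constant under an error bound). *Assume (A0)–(A3). Run Algorithm 2 with $D:=1/\ln N$ and $\eta=\eta_N\to0$, chosen so that for large $N$*
$$N_0(n,\eta_N)\le N,\qquad C_1(n,\eta_N)+1/\eta_N\le\sqrt{\ln N}.$$
*These choices depend only on $n$ and $N$. The algorithm makes at most $(1+o(1))N$ calls, and*
$$\limsup_{N\to\infty}N\,\mathbb E[H(\hat x_N)^2]\le\sigma_*^2.$$
*If $\gamma=1$, then also $\limsup_{N\to\infty}N\,\mathbb E[\operatorname{dist}^2(\hat x_N,X^*)]\le\kappa^2\sigma_*^2$.*

*Proof.* On $\Omega_N$ and for large $N$, (A3) gives $\operatorname{dist}(\tilde x,X^*)=O(\theta^\gamma)\le D$. The solution nearest to $\tilde x$ is within $2\delta_N$ of $x^*$, so the value of $\sigma$ there is at most $\sigma_*+2L\delta_N$. Apply (4.1) conditionally with this solution, and note that $C_1D\to0$. The event $\Omega_N^c$ is treated as in Theorem 4.3. This proves the first bound.

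By (4.6), $\hat x_N\to x^*$ uniformly on $\Omega_N$, so (A3) applies to $\hat x_N$ there for large $N$. On $\Omega_N^c$ we have $\operatorname{dist}(\hat x_N,X^*)=O(1/\theta)$. The second bound follows. □

It remains to show that the coefficient of $\sigma_*^2$ is best possible. The argument is the classical one for a Gaussian mean.

**Theorem 4.5** (lower bound). *Let $\sigma>0$, $g=0$, $f(x,\xi)=x-\xi$ and $\xi\sim\mathcal N(\vartheta,\sigma^2I_n/n)$, with $\vartheta$ unknown. Then (A0)–(A3) hold with $L=\kappa=\gamma=1$ and $\sigma_*=\sigma$. Let $x_N$ be the output of any method that makes at most $N$ calls. For every ball $B$ of radius $D>0$,*
$$\sup_{\vartheta\in B}\mathbb E_\vartheta[H(x_N)^2]\ge\frac{\sigma^2}{N+\pi^2\sigma^2/D^2}.\tag{4.7}$$
*For any sequence of such methods, every ball contains a $\vartheta$ with $\limsup_NN\,\mathbb E_\vartheta[H(x_N)^2]\ge\sigma^2$.*

*Proof.* Here $H(x)=\|x-\vartheta\|$, and $x_N$ is a possibly randomized function of $N$ samples. The ball contains a cube of half-side $D/\sqrt n$. Give the coordinates of $\vartheta$ independent squared-cosine priors on the sides of this cube. Each prior has Fisher information $\pi^2n/D^2$, and the samples carry information $Nn/\sigma^2$ about each coordinate.

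The van Trees inequality [10] bounds the Bayes risk of each coordinate from below by the reciprocal of the sum of these two numbers. Summing over the coordinates gives (4.7).

Suppose that the last assertion fails on a ball $B$. Then $B$ is the union of the sets
$$B_m:=\{\vartheta\in B:\ N\,\mathbb E_\vartheta\|x_N-\vartheta\|^2\le\sigma^2-1/m\ \text{ for all }N\ge m\}.$$
These sets are closed by Fatou's lemma. By Baire's theorem, one of them contains a ball. This contradicts (4.7) for large $N$. □

**Remark 4.6.** The logarithmic lower bound of Foster et al. [8] for gradient norms concerns a weaker oracle, with fresh noise at each query. It does not apply here, because Lemma 2.3 evaluates each Lipschitz sample at several points, as the line searches in [12, 15] do.

## 5 Conclusion

Under the Lipschitz sampling model and $g$-pseudomonotonicity, a fixed SMVI with a solution can be solved to mean squared residual $\tau$ with $(\sigma_*^2+\delta)/\tau$ oracle calls, for any $\delta>0$ and all small $\tau$. The coefficient of $\sigma_*^2$ is optimal on this class, and a local Hölder error bound allows $\delta$ to be replaced by $o(1)$. Two questions remain. One is whether a single choice of parameters attains $\sigma_*^2$ exactly without an error bound. The other is how far the dependence of $N_0$ and $C_1$ on the dimension can be reduced.

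## References

[1] A. Alacaoglu, How to make the gradient mapping small for constrained stochastic min-max problems and beyond, arXiv:2609.08380, 2026.

[2] A. Alacaoglu and J.-H. Kim, Solving stochastic variational inequalities without the bounded variance assumption, arXiv:2602.05531, 2026.

[3] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y.T. Lee, A. Sidford and K. Tian, Acceleration with a ball optimization oracle, in: *Advances in Neural Information Processing Systems* 33, 2020.

[4] L. Chen and L. Luo, Near-optimal algorithms for making the gradient small in stochastic minimax optimization, *J. Mach. Learn. Res.* 25 (2024).

[5] D. Davis, D. Drusvyatskiy and L. Jiang, Asymptotic normality and optimality in nonsmooth stochastic approximation, *Ann. Statist.* 52 (2024); arXiv:2301.06632.

[6] L. Dümbgen, S. van de Geer, M. Veraar and J.A. Wellner, Nemirovski's inequalities revisited, *Amer. Math. Monthly* 117 (2010) 138–160.

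[7] F. Facchinei and J.S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[8] D.J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan and B. Woodworth, The complexity of making the gradient small in stochastic convex optimization, in: *Conference on Learning Theory*, 2019.

[9] R. Frostig, R. Ge, S.M. Kakade and A. Sidford, Competing with the empirical risk minimizer in a single pass, in: *Conference on Learning Theory*, 2015.

[10] R.D. Gill and B.Y. Levit, Applications of the van Trees inequality: a Bayesian Cramér–Rao bound, *Bernoulli* 1 (1995) 59–79.

[11] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, *Pacific J. Math.* 10 (1960) 1257–1261.

[12] Y.-H. He and X.-J. Long, A variance-based proximal backward-forward algorithm with line search for stochastic mixed variational inequalities, *Pacific J. Optim.* 18 (2022) 713–735.

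[13] S. Heinrich, Multilevel Monte Carlo methods, in: *Large-Scale Scientific Computing*, Lecture Notes in Comput. Sci. 2179, Springer, 2001, pp. 58–67.

[14] A.N. Iusem, A. Jofré, R.I. Oliveira and P. Thompson, Extragradient method with variance reduction for stochastic variational inequalities, *SIAM J. Optim.* 27 (2017) 686–724.

[15] A.N. Iusem, A. Jofré, R.I. Oliveira and P. Thompson, Variance-based extragradient methods with line search for stochastic variational inequalities, *SIAM J. Optim.* 29 (2019) 175–206.

[16] Y. Ji, G. Lan and J. Zhu, Computation of strong solutions to stochastic variational inequalities, arXiv:2609.04188, 2026.

[17] A.Yu. Levin, On an algorithm for the minimization of convex functions, *Soviet Math. Dokl.* 6 (1965) 286–290.

[18] C.J. Li, W. Mou, M.J. Wainwright and M.I. Jordan, ROOT-SGD: Sharp nonasymptotics and near-optimal asymptotics in a single algorithm, arXiv:2008.12690.

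[19] D.J. Newman, Location of the maximum on unimodal surfaces, *J. ACM* 12 (1965) 395–398.

[20] B.T. Polyak and A.B. Juditsky, Acceleration of stochastic approximation by averaging, *SIAM J. Control Optim.* 30 (1992) 838–855.

[21] S.M. Robinson, Normal maps induced by linear transformations, *Math. Oper. Res.* 17 (1992) 691–714.

[22] Z. Xiao, U.V. Shanbhag and Y. Xie, Stochastic linesearch methods for stochastic variational inequality problems: parameter-free schemes and non-monotone variants, arXiv:2610.41065, 2026.
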